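# Linear Threshold Machines and Nested Figures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abelson showed that two linear threshold elements can decide whether a figure is a bull's-eye about a given center. We show that deciding whether it is a *solid* disc about that center takes Θ(log|R| / log log|R|) elements on a square retina R. More generally, for any n strictly nested figures, the number of elements needed to distinguish them exactly from all other figures is Θ(log n / log log n). The lower bound comes from a saturation theorem which allows arbitrary real weights and assumes neither uniformity nor finite sensitivity. The upper bound is attained by a conjunction. In particular, Θ(log n / log log n) linear inequalities are necessary and sufficient to express that a string of n bits is sorted. Recognizing axis-parallel rectangles in arbitrary position is slightly harder, and has rank Θ(log|R|).

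## 1. Introduction

This paper continues the study of linear threshold machines begun by Abelson [1], in the setting of Minsky and Papert [7]. We ask how many threshold elements it takes to recognize one shape at every size. This section recalls the model, compares the answer with earlier work, and outlines the paper.

A *retina* R is a finite set, and a *figure* is a subset of R. We write ⌈condition⌉ for the truth value, 0 or 1, of a condition. A *linear threshold function* has the form

$$\varphi(X)=\lceil \mu(X)>\theta\rceil,\qquad \mu(X)=\sum_{x\in X}\mu(x).$$

A *linear threshold machine of rank r* applies an arbitrary Boolean function to an r-tuple Φ = (φ₁,…,φ_r) of these. The *rank* of a predicate is the least rank of a machine computing it. For us the weights μ(x) are arbitrary real numbers, which may be chosen afresh for each retina. Logarithms are to base 2.

Two phenomena compete in [1]. One is *stratification*: with very large weights, two elements can check many equations at once. Thus

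⌈X is a bull's-eye centered at x₀⌉

can be computed in rank 2 ([1], §6.2). The other is *saturation*: on a large retina, parts of a figure can cease to affect the machine. Abelson's treatment of saturation assumes that the machine is uniform across retinas and has finite sensitivity. For bounded weights, he concludes that avoiding it requires rank of order at least log log|R| ([1], Corollary 10.5).

We prove that a form of saturation survives without these assumptions, and we find the rate at which it sets in. Given r threshold elements and $r^{300r}$ nested figures, one can add rings to one of the figures without changing the output of any element. With only $r^{(1/2-o(1))r}$ figures, a suitable machine prevents this. Our conclusion differs from Abelson's in one respect: the rings are invisible next to one particular figure, whereas his notion asks for invisibility in every context within a subretina. One figure is enough for lower bounds on rank.

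The simplest nested family consists of the sorted strings x₁ ≥ x₂ ≥ … ≥ x_n in {0,1}ⁿ. The least number of inequalities cutting a set out of the cube was studied by Jeroslow [5] under the name *index*. The closest results we know concern the related problem of cutting a set out of ℤⁿ. The sorted strings are unimodularly equivalent to the vertices of the standard simplex, for which Averkov and Schymura [3] proved that Ω(log n) inequalities are needed. Averkov, Keil and Weltge [2] recently proved that O(log n) suffice.

That upper bound applies to the cube too, but the lower bound does not, and we show that it fails there. The best lower bound for the cube that we can obtain by standard means is Ω(log log n), from r applications of the Erdős–Szekeres theorem [4]. The communication method for threshold circuits [8] loses a factor of log n, and so gives nothing here: sortedness has communication complexity O(log n) under every partition of the bits. We improve both bounds, to log n / log log n.

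Section 2 defines nests and states the two main theorems. Section 3 constructs the machine. Sections 4 and 5 develop the tools for the lower bound, and Section 6 proves it. Section 7 draws consequences for discs, squares and networks of threshold elements. Section 8 treats rectangles in arbitrary position.

## 2. Nests and Bull's-Eyes

**Definition 2.1.** A *nest of length n* is a sequence of figures D₁ ⊊ D₂ ⊊ … ⊊ D_n. Given k ≥ 1 and indices $i_0<i_1<\dots<i_{2k}$, the figure

$$B=D_{i_0}\cup(D_{i_2}\setminus D_{i_1})\cup\dots\cup(D_{i_{2k}}\setminus D_{i_{2k-1}})$$

is a *bull's-eye with k rings* and *core* $D_{i_0}$.

Such a figure is never a member of the nest, since it omits a point of $D_{i_1}$ and contains a point outside $D_{i_1}$. For every μ we have

$$\mu(B)=\sum_{j=0}^{2k}(-1)^j\mu(D_{i_j}).\tag{2.1}$$

**2.2 Nest Saturation Theorem.** Let r ≥ 2 and let Φ be any r-tuple of linear threshold functions. Every nest of length at least $r^{300r}$ has a bull's-eye B, with between 1 and r+1 rings, such that

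$$\Phi(B)=\Phi(\text{core of }B).$$

**2.3 Nest Recognition Theorem.** For any nest of length n ≤ m!, the predicate ⌈X is a member of the nest⌉ is a conjunction of 2m+2 linear threshold functions.

Theorem 2.2 is really a statement about sequences of positive vectors. Let V be a finite set of integers, and let v₁,…,v_r be positive real functions on V. We call b ∈ {1,…,r} a *coordinate*. A sequence $i_0<\dots<i_{2k}$ in V, with 1 ≤ k ≤ r+1, is *positive in b* if

$$\sum_{j=0}^{2k}(-1)^j v_b(i_j)>0.$$

It is *good* if it is positive in every coordinate.

**2.4 Alternating Sum Theorem.** If r ≥ 2 and $|V|\ge r^{263r}$, then V contains a good sequence.

*Proof of Theorem 2.2 from Theorem 2.4:* There are finitely many figures. So we may raise each threshold θ_b slightly, without changing φ_b, to arrange that no figure has μ_b(X) = θ_b.

Choose a set V of at least $r^{300r}/2^r\ge r^{263r}$ indices on which Φ(D_i) is constant. For each b there is a sign ε_b such that

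$$v_b(i)=\varepsilon_b\,(\mu_b(D_i)-\theta_b)$$

is positive throughout V. Take a good sequence, and let B be its bull's-eye. The coefficients in (2.1) add up to 1, so

$$\varepsilon_b\,(\mu_b(B)-\theta_b)=\sum_j(-1)^jv_b(i_j)>0.$$

Hence $\varphi_b(B)=\varphi_b(D_{i_0})$ for every b. ∎

## 3. Stratification; a Machine for Nests

A threshold element with rapidly increasing weights reports the sign of the highest nonzero term, in any order of priority we choose. We therefore begin with a lemma on orders. Given a family of linear orders on a set of integers, call an element of a subset J a *leader* of J if it is the highest element of J in at least one of the orders.

**Lemma 3.1.** There are 2m linear orders on {1,…,m!} with the following property. Every subset J with |J| ≥ 2 has two leaders which are consecutive elements of J in the usual order.

*Proof:* We use induction on m. For m = 1 there is no such J.

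For m > 1, cut the line into consecutive blocks I₁,…,I_m of length (m−1)!. We define orders λ_a and ρ_a for a = 1,…,m. Both place I_a above all other points. Within I_a, the order λ_a prefers points further to the left, and ρ_a prefers points further to the right.

On a given block I_a, the 2(m−1) orders λ_c, ρ_c with c ≠ a are still unspecified. Let their restrictions to I_a be the family supplied by induction. Do this for every block, and complete each order arbitrarily.

If J lies in one block, the inductive hypothesis applies. Otherwise let I_a and I_c, with a < c, be the first two blocks meeting J. The leader under ρ_a is the last point of J ∩ I_a. The leader under λ_c is the first point of J ∩ I_c. These are consecutive in J. ∎

Spending two inequalities on each block is also a feature of the construction in [2], §3.1. There each stage of the recursion requires new inequalities. Here the orders spent on one block carry out the recursion in all the others.

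*Proof of Theorem 2.3:* Call X *regular* if it is the union of D₁ and some of the shells $D_{i+1}\setminus D_i$. Regularity is a system of equations e_j(X) = 0. Each says that a point is present, that a point is absent, or that two points of one shell agree.

Each e_j is an affine function of the point indicators, with values in {−1,0,1}. The system is therefore equivalent to the single equation $\sum_j2^je_j(X)=0$, which is a conjunction of two threshold functions. This is Abelson's device ([1], Theorem 6.1).

For 1 ≤ i < n, let x_i indicate whether X contains a fixed point of the shell $D_{i+1}\setminus D_i$. Put x₀ = 1 and x_n = 0, and let

$$d_i=x_{i-1}-x_i\quad(1\le i\le n),\qquad J=\{i: d_i\ne0\}.$$

The nonzero d_i read +1, −1, …, +1 from left to right. A regular figure belongs to the nest exactly when |J| = 1.

Restrict the orders of Lemma 3.1 to {1,…,n}. For each one, let π(i) be the position of i counted from the bottom, and form the linear threshold function

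$$\varphi_\pi(X)=\Big\lceil \sum_i2^{\pi(i)}d_i>0\Big\rceil .$$

It equals 1 exactly when d_i = +1 at the leader of J in that order. If |J| = 1, all 2m functions equal 1. If |J| > 1, two consecutive elements of J are leaders. They have opposite signs, so one of the functions equals 0. ∎

**Remark 3.2.** For fixed t, there are O(log log n) orders on n points under which every element of every set of size at most t is a leader [9]. Using these orders instead gives a machine of rank O(log log n) which accepts the nest and rejects all bull's-eyes with at most (t−1)/2 rings. So the number of rings in Theorem 2.2 cannot be bounded by a constant, and no argument using boundedly many rings can get beyond log log n.

## 4. Levels and Windows

We now begin the proof of Theorem 2.4. The first step replaces the real values by integer *levels*.

**Lemma 4.1.** There are a set V′ ⊂ V with $|V'|\ge |V|/(r+1)^{2r}$, and integer functions ℓ₁,…,ℓ_r on V′, with the following property. A sequence $i_0<\dots<i_{2k}$ in V′, with 1 ≤ k ≤ r+1, is positive in b whenever either

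(i) some term with even subscript has greater ℓ_b than every term with odd subscript, or

(ii) all terms have the same ℓ_b.

*Proof:* Put η = 1 + 1/(r+1), P = (r+1)², and $\ell_b(i)=\lfloor\log_\eta v_b(i)\rfloor$. Let V′ be a largest class on which every ℓ_b is constant modulo P.

If ℓ_b(x) > ℓ_b(z) in V′, then

$$v_b(x)>\eta^{P-1}v_b(z)\ge(r+1)\,v_b(z)$$

by Bernoulli's inequality. There are at most r+1 negative terms, so (i) suffices.

In case (ii), let ℓ be the common level. The positive terms total at least $(k+1)\eta^\ell$. The negative terms total less than $k\eta^{\ell+1}\le(k+1)\eta^\ell$. ∎

Call a coordinate b *flat* on a set if ℓ_b is constant there.

**Definition 4.2.** A *window tree of height H* is a complete binary tree of height H, with a nonempty set W_u ⊂ V′ at each node u, such that:

1. The sets at the bottom nodes are single points.
2. The sets at the two children of u are contained in W_u, and one lies wholly to the left of the other.
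3. If b is not flat on W_u, then W_u contains a point $p_b(u)$ whose level ℓ_b exceeds that of every point in the sets at the children of u.

Write F(u) for the set of coordinates flat on W_u. If w is a descendant of u, then F(u) ⊂ F(w). Call two nodes *unrelated* if neither lies in the subtree of the other. Their sets then lie one wholly to the left of the other.

**Lemma 4.3.** Suppose at most c coordinates fail to be flat on W ⊂ V′, and $|W|\ge(2r)^c4^H$. Then there is a window tree of height H with all its sets in W.

*Proof:* We use induction on H. For H = 0 take any point.

Let H ≥ 1. Suppose some coordinate which is not flat attains its highest level on at least |W|/(2r) points. Replace W by those points and reduce c by one. The hypotheses are preserved. Repeat as long as possible, and use the resulting W as the root set.

For each coordinate which is not flat on W, set aside the points of highest level. This removes at most half of W, leaving at least $2(2r)^c4^{H-1}$ points. Apply induction to the first $(2r)^c4^{H-1}$ of these, and to the last $(2r)^c4^{H-1}$. The points set aside supply condition 3. ∎

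We shall also need to gather nodes into groups.

**Lemma 4.4.** Let m ≥ q ≥ 2, and mark m pairwise unrelated nodes in a binary tree of height H. Then there are at least m/(2Hq) pairwise unrelated nodes, each having at least q marked descendants.

*Proof:* Call a node *heavy* if its subtree contains at least q marked nodes. The root is heavy, while marked nodes and bottom nodes are not. Let p be the number of heavy nodes without a heavy child. These nodes are pairwise unrelated.

Every heavy node lies on the path from the root to one of them, so there are at most pH heavy nodes. Every marked node lies in the subtree of a non-heavy child of a heavy node. There are at most 2pH such children, so m ≤ 2pHq. ∎

## 5. Combs

Fix a window tree, and put

$$K=r^3,\qquad q=3rK^2.$$

We shall try to build a good sequence one coordinate at a time. To take care of a new coordinate we must discard some candidates for the negative terms, and this may undo the work done for an earlier coordinate. The following structure keeps enough candidates in reserve to limit how often that happens.

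**Definition 5.1.** Let u be a node, and let σ = (b₁,…,b_k) be a list of distinct coordinates, possibly empty. A *comb of type σ in u* is a rooted tree with all leaves at depth k, in which each vertex has at most K children. Its leaves, called *teeth*, are distinct points belonging to bottom nodes in the subtree of u. A vertex at depth j−1 has *label* b_j. We require the following.

> Let A and A′ be the sets of teeth under two different children of a vertex with label b. Then one lies wholly to the left of the other, and some y ∈ W_u strictly between the two sets satisfies ℓ_b(y) > ℓ_b(z) for all z ∈ A ∪ A′.

We call y a *witness* for the two children. The *size* of the comb is its number of teeth. The comb is *full* if every vertex other than a leaf has at least two children.

Three observations follow directly from the definition.

1. A comb with k labels has size at most $K^k$.
2. A comb in u is also a comb in every ancestor of u.
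3. Any nonempty set of teeth, with their ancestors, forms a *subcomb* of the same type.

**Lemma 5.2.** For a full comb of type σ in u, there is a sequence

$$z_0<y_1<z_1<\dots<y_h<z_h,\qquad 0\le h\le r,$$

in which the z's are teeth and the y's lie in W_u, with the following property. For each b in σ, some y_j has greater ℓ_b than all the z's.

*Proof:* The gaps between consecutive teeth correspond one-to-one to the pairs of consecutive children of a vertex. Choose a witness for each such pair. This places exactly one chosen witness in each gap.

Given b in σ, take a tooth of greatest ℓ_b. Its ancestor with label b has at least two children, so the child containing this tooth has a neighbor. The witness chosen for that pair has greater ℓ_b than every tooth.

Let y₁ < … < y_h be the distinct witnesses obtained in this way, one for each b. They lie in different gaps. We can therefore choose a tooth before the first, one between each consecutive two, and one after the last. If σ is empty, take the single tooth as z₀. ∎

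**5.3 Pruning Lemma.** Suppose a comb of type σ and size at least s has no full subcomb. Then at least s/r of its teeth form a comb, in the same node, whose type is σ with one label removed.

*Proof:* As long as some vertex has surviving teeth under exactly one child, delete those teeth and charge them to the label of that vertex. If any teeth survived this process they would form a full subcomb. Hence all are deleted, and some label b is charged with at least s/r teeth.

Each vertex is used at most once, because it has no surviving teeth afterwards. So in the subcomb formed by the teeth charged to b, every vertex with label b has exactly one child. Identify each such vertex with its child, giving it the child's label if there is one. The requirements at the remaining vertices are unaffected. ∎

**5.4 Growth Lemma.** Suppose V′ contains no good sequence. Let w₁,…,w_q be pairwise unrelated descendants of u, with F(w_i) = F(u) for all i. Suppose each w_i has a comb of type σ and size at least s which contains a full subcomb.

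Then, for some coordinate b not in σ, there is a comb in u of type (b,σ) and size at least r²s.

*Proof:* Number the nodes from left to right, and divide them into rK² consecutive triples.

*Step 1.* Consider one triple. Let w be its middle node, and let Z and Z′ be the sets of teeth of its left and right combs. Apply Lemma 5.2 to a full subcomb of the middle comb. For any x ∈ Z and x′ ∈ Z′, consider the sequence

$$x<z_0<y_1<\dots<y_h<z_h<x'.$$

Its negative terms are the z's, and there are at most r+1 of them. Since it is not good, it fails to be positive in some coordinate b.

By Lemma 4.1(i), b is not in σ. All the terms lie in W_u, so by Lemma 4.1(ii), b is not in F(u) = F(w). Thus $p_b(w)$ exists, and it has greater ℓ_b than every z_j. If x or x′ had level at least that of $p_b(w)$, Lemma 4.1(i) would make the sequence positive in b. Therefore

$$\ell_b(x)<\ell_b(p_b(w))\quad\text{and}\quad \ell_b(x')<\ell_b(p_b(w)).$$

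For each b outside σ and F(u), let A_b ⊂ Z and A′_b ⊂ Z′ consist of the points with smaller ℓ_b than $p_b(w)$. We have shown that the products A_b × A′_b cover Z × Z′. One of them has at least |Z||Z′|/r elements, and for this b both A_b and A′_b have at least s/r elements.

So the triple supplies a coordinate b, sets A and A′ of at least s/r teeth each, and a point y ∈ W_u between them whose level ℓ_b exceeds all of theirs.

*Step 2.* At least K² triples supply the same b. By the Erdős–Szekeres theorem [4], any K² real numbers contain a weakly monotone subsequence of length K. We thus obtain, from left to right,

$$(A_1,y_1,A_1'),\ \dots,\ (A_K,y_K,A_K')$$

with ℓ_b(y_i) weakly monotone in i.

*Case 1.* The levels are non-increasing. For i < j, the point y_i lies between A_i and A_j. Its level exceeds those of A_i. It also exceeds those of A_j, because ℓ_b(y_i) ≥ ℓ_b(y_j). Join the subcombs on A₁,…,A_K under a new root with label b.

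*Case 2.* The levels are non-decreasing. For i < j, the point y_j lies between A′_i and A′_j, and its level exceeds those of both sets. Join the subcombs on A′₁,…,A′_K under a new root with label b.

In either case the result is a comb of type (b,σ) in u, of size at least Ks/r = r²s. ∎

## 6. Saturation

*Proof of Theorem 2.4:* Suppose there is no good sequence.

*Step 1.* Let H be the least integer which is at least 128 r log r. Since r ≥ 2,

$$(r+1)^{2r}\,(2r)^r\,4^H\le r^{4r}\,r^{2r}\,r^{257r}=r^{263r}.$$

So Lemmas 4.1 and 4.3 provide a window tree of height H.

Put L = 2Hq(r+1). From q = 3r⁷ and H ≤ 256r² we get $L\le 2304\,r^{10}\le r^{22}$. Therefore

$$L^{4r+1}\le r^{110r}\le 2^H.\tag{6.1}$$

*Step 2.* A *row* with parameters (m,σ,s,c) consists of m pairwise unrelated nodes w, each with |F(w)| ≤ c, and each carrying a comb of type σ and size at least s. The bottom nodes form a row with m = 2^H, σ empty, s = 1 and c = r.

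Given a row with m ≥ q, we construct a new row. Lemma 4.4 gives at least m/(2Hq) pairwise unrelated nodes u, each above at least q nodes of the row. For each u choose q of these nodes, and apply the first of the following cases that holds.

*Case 1.* One of them, w, has F(w) ≠ F(u). Regard its comb as a comb in u. The type and size are unchanged, and |F(u)| ≤ c−1.

*Case 2.* One of their combs has no full subcomb. The Pruning Lemma gives a comb in u of size at least s/r, with one label removed from σ.

*Case 3.* Otherwise the Growth Lemma applies. It gives a comb in u of size at least r²s, with one new label placed in front of σ.

In all cases |F(u)| ≤ c. There are at most r+1 outcomes: Case 1, the removal of a particular label in σ, or the addition of a particular label not in σ. Keep the nodes u with the most common outcome. They form a row of at least m/L nodes.

By (6.1), and since L ≥ q, this construction can be performed 4r+1 times in succession.

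*Step 3.* Suppose these rounds use Cases 1, 2 and 3 respectively α, β and γ times. Each use of Case 1 lowers c, so α ≤ r.

The final type has γ−β labels, so γ−β ≤ r. A final comb has size at least $r^{2\gamma-\beta}$ and at most $K^{\gamma-\beta}=r^{3(\gamma-\beta)}$. Comparing exponents gives 2β ≤ γ. Consequently

$$\beta\le\gamma-\beta\le r,\qquad \gamma\le 2r.$$

Thus α+β+γ ≤ 4r, although there were 4r+1 rounds. This contradiction proves Theorem 2.4, and with it Theorem 2.2. ∎

## 7. Geometric Consequences

**Theorem 7.1.** Consider any nest of sufficiently large length n.

(a) A predicate which is true on the members of the nest and false on its bull's-eyes has rank at least

$$\frac{\log n}{300\log\log n}.$$

(b) The predicate ⌈X is a member of the nest⌉ has rank at least this quantity, and at most (2+o(1)) log n / log log n.

*Proof:* Let r be the integer part of the displayed quantity. For large n we have r ≥ 2 and $r^{300r}\le n$. A machine of rank at most r can be padded to rank r. By Theorem 2.2 it gives the same answer on some bull's-eye as on its core. This proves (a) and the lower bound in (b).

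The least m with m! ≥ n is (1+o(1)) log n / log log n, so Theorem 2.3 gives the upper bound. ∎

The lower bound persists when later elements may use the outputs of earlier ones.

**Corollary 7.2.** The lower bounds of Theorem 7.1 also hold for the depth of a decision tree whose tests are linear threshold functions. They hold as well for the number of elements in a loop-free threshold network in which every element may see the whole retina.

*Proof:* Such a device produces one of at most $2^r$ sequences of outputs. Fix the sequence most common on the nest. For a tree, let Φ consist of the tests on the corresponding path. For a network, obtain Φ by substituting the fixed outputs for the connections between elements.

The proof of Theorem 2.2 applies to the at least $n/2^r$ members producing this sequence. It gives a bull's-eye on which Φ has the same value. By induction along the path, or through the network, the device produces the same outputs on that bull's-eye. ∎

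**7.3 Examples.** In (b) and (c), R is an N × N grid with N odd and center x₀.

(a) The sorted strings in {0,1}ⁿ form a nest of length n+1. The least number of linear inequalities whose 0–1 solutions are exactly these strings is therefore Θ(log n / log log n). The least size of a threshold circuit recognizing them has the same order, whether its depth is two or unrestricted.

(b) The solid discs centered at x₀ form a nest of length between N/2 and N². So do the solid axis-parallel squares centered there. Hence

⌈X is a disc centered at x₀⌉ and ⌈X is a square centered at x₀⌉

both have rank Θ(log|R| / log log|R|).

(c) Restrict either nest in (b) to the integer radii 0,…,(N−1)/2. Each bull's-eye then meets the middle row in more than one run of points. Consider any predicate which accepts that nest and rejects every figure having more than one run in some row. By Theorem 7.1(a), its rank is Ω(log|R| / log log|R|). This includes ⌈X is a square⌉ and ⌈X is a disc⌉, with the center unrestricted.

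## 8. Rectangles in Arbitrary Position

We return to ordinary linear threshold machines, on an N × N retina with N ≥ 2. Rectangles are nonempty, solid and parallel to the axes. Here the saving of Section 3 is no longer available.

**Theorem 8.1.** The predicate ⌈X is a rectangle⌉ has rank Θ(log N). Every predicate which is true only on rectangles has rank O(log N).

*Proof:* *Lower bound.* Suppose a machine of rank r recognizes rectangles. By complementing elements (as in [1], Lemma 3.5), perturbing thresholds and rescaling, we may assume that φ_b(X) = ⌈μ_b(X) > 2⌉ for every b.

Fix a row, and let f_b(p) be the μ_b-weight of its first p points, for 0 ≤ p ≤ N. Color p by the r residues ⌊f_b(p)⌋ mod 3. If p < p′ have the same color, the interval I = (p,p′] satisfies, for every b,

$$\mu_b(I)<1\quad\text{or}\quad\mu_b(I)>2.\tag{8.1}$$

Suppose N ≥ 3·6^r. Then some color contains at least $2(2^r+1)$ points p₁ < p₂ < ⋯. Two of the intervals $(p_{2j-1},p_{2j}]$, say I and I′, have the same Φ. By (8.1), their union also has this Φ. But I is a rectangle, and I ∪ I′ has a gap. Hence N < 3·6^r.

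*Upper bound.* Let x(i,j) be the indicator of X, extended by zero outside the retina. For 0 ≤ i,j ≤ N put

$$c(i,j)=x(i+1,j+1)-x(i,j+1)-x(i+1,j)+x(i,j).$$

Let U be the set of i for which some c(i,j) is nonzero, and define U′ likewise for j. Since

$$x(i,j)=\sum_{i'<i,\ j'<j}c(i',j'),$$

X is a rectangle exactly when |U| = |U′| = 2. In that case U and U′ determine it.

For any set T of indices, the condition T ∩ U = ∅ is a system of equations c(i,j) = 0. The c(i,j) are integers of absolute value at most 2. Weighting them by distinct powers of 3 turns the system into one equation, which two threshold elements can test.

We now use a superimposed code [6]. This is a family of O(log N) sets T ⊂ {0,…,N} such that, for any three distinct indices i, i′, i″, some T contains i but neither i′ nor i″. A family of t random sets has this property with positive probability once $(N+1)^3(7/8)^t<1$.

Test each T, and let U* be the complement of the union of those T which miss U. Always U ⊂ U*, and U* = U if |U| ≤ 2. So the machine can tell whether |U| = 2, and if so can determine U. Treating U′ in the same way, it decides whether X is a rectangle and, if so, which one. ∎

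## 9. Conclusion

Three closely related predicates have different orders of rank. Bull's-eyes about a fixed center need only two elements [1]. Solid discs about that center need Θ(log|R| / log log|R|). Rectangles in arbitrary position need Θ(log|R|). Large weights can postpone the saturation of r elements until a nest has $r^{\Theta(r)}$ members, and no choice of weights postpones it further.

Two questions remain. We have placed the constant in that exponent only between 1/2 and 300. And for ⌈X is a square⌉, with the position unrestricted, Example 7.3(c) and Theorem 8.1 leave a factor of log log|R| between the lower and upper bounds.
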